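# Verifying Graph Connectivity with False-Positive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before searching a damaged network for a working spanning tree, its operator may want to know whether one exists. We study this question in the noisy-query model of Fotakis, Gergatsouli, Pipis, Stouras and Tzamos, where an adversary realizes a subgraph of a known graph with $n$ vertices and $m$ edges. When edge queries have false positives, finding a realized spanning tree can take $\Omega(n\log n)$ queries even on sparse graphs.

We show that on every graph, connectivity can be decided with error probability $\delta$ using $O(m+n\log\log n+n\log(1/\delta))$ such queries in expectation. Each rejection comes with a cut whose edges have all certainly failed. Every graph requires $\Omega(m+n\log(1/\delta))$ queries, so the algorithm is optimal on each individual graph whenever $\delta\le 1/\log n$. Under false negatives, the same method finds a realized path between two vertices of a planar graph with $O(m\log\log m)$ expected queries.

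## 1 Introduction

After a storm or a power failure, the first question about a network is whether it is still in one piece. A probe may report a broken link as working, so the links have to be probed repeatedly. Fotakis et al. [FGP+23] model this with a known *moldgraph* $G$, a hidden *realized* subgraph $H$, and a noisy oracle for the edges of $H$. They assume that $H$ is connected and search for a spanning tree. They also show that when $G$ is a tree, the assumption can be verified with $O(n)$ queries.

**We ask whether, under false positives, an arbitrary moldgraph can be verified about as cheaply as a tree.** In a tree, one negative answer proves disconnection. In general the failed cut may have $\Omega(n)$ edges, and some of them will survive $o(\log n)$ rounds of querying. These survivors have to be found among realized edges and among other survivors that do not matter.

### 1.1 Our Contribution

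In the False Positive regime, we decide connectivity with error probability $\delta$ using
$$O\big(m+n\log\log n+n\log(1/\delta)\big)$$
queries in expectation (Theorem 4.1). Nothing is assumed about the structure of $G$ or $H$. The same run decides, for each pair of vertices with probability $1-\delta$, whether they are connected.

We also give a lower bound of $\Omega(m+n\log(1/\delta))$ on every moldgraph. The two bounds match when $\delta\le 1/\log n$, and for all $\delta$ when $m\ge n\log\log n$. In these cases the answer to our question is yes: the cost is that of reading the graph once and verifying one tree. For constant $\delta$ and sparser graphs, a gap of at most a factor $\log\log n$ remains open.

In the False Negative regime, we find a realized $s$–$t$ path in a planar moldgraph with $O(m\log\log m)$ expected queries (Theorem 5.1). Only $s$ and $t$ need to be connected in $H$. We do not know whether $O(m)$ queries suffice.

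### 1.2 Related Work

The closest work is [FGP+23]. Under false positives, it gives an $\Omega(n\log n)$ lower bound for finding a spanning tree of a path with doubled edges, and an $O(m)$ algorithm when $G$ is planar and $H$ is a tree. Under false negatives, it finds a spanning tree of a planar moldgraph with $O(m)$ queries. These algorithms rely on a promise that every cycle contains a failed edge, or that every cut contains a realized one. Our problems offer neither promise.

Noisy decision trees were studied by Feige et al. [FRPU94]. Kenyon and King [KK94] evaluate a width-$w$ CNF or DNF on $m$ variables with $O(m\log(w/\delta))$ queries. This handles the doubled path, but for general moldgraphs it gives $O(m\log(n/\delta))$. To our knowledge, the best previous general bound under false positives was the naive $O(m+n\log(n/\delta))$.

Gu, Li and Xu [GLX25, GLX26] prove that deciding connectivity on the moldgraph $K_r$ takes $\Omega(r^2\log r)$ queries under 2-sided errors. Replacing each vertex by a path of always-realized edges gives subcubic moldgraphs that need $\Omega(n\log n)$ queries. Theorem 4.1 therefore does not extend to 2-sided errors.

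From [FGP+23] we borrow the use of planar duality and the idea of charging a search to the edges it makes irrelevant. We also use the greedy spanner [ADD+93], ball growing [Awe85], and a basis update familiar from zigzag persistence [CdSM09].

## 2 Preliminaries

The moldgraph $G=(V,E)$ is a connected loopless multigraph with $n\ge4$ vertices and $m$ edges. An adversary fixes an arbitrary set $H\subseteq E$ of realized edges, viewed as a spanning subgraph, and we write $F=E\setminus H$. Oracle answers are independent, $p\in(0,1/2)$ is a constant, and $0<\delta\le1/3$. Logarithms are in base 2.

**1-sided error, False Positive (FP):** an edge of $H$ always answers "Yes". An edge of $F$ answers "Yes" with probability $p$.

**1-sided error, False Negative (FN):** an edge of $F$ always answers "No". An edge of $H$ answers "No" with probability $p$.

Until Section 5 the oracle is FP. An edge that has answered "No" is *refuted* and is never queried again. The edges of $F$ thus receive at most $2m$ queries in expectation, so it suffices to count queries to realized edges.

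**Definition 1 (Separating algorithm).** An algorithm is *$\delta$-separating* if it returns a set $D$ of refuted edges such that any fixed two vertices disconnected in $H$ are disconnected in $G-D$ with probability at least $1-\delta$.

Accepting when $G-D$ is connected then decides connectivity with error at most $\delta$, and never rejects a connected $H$.

Set
$$\lambda=\lceil\log m\rceil+2,\qquad \varepsilon=\lambda^{-3},\qquad k=\lceil\log(2/\delta)\rceil .$$
To *test* an edge is to query it up to $\lceil3\log\lambda\rceil$ times. An edge of $F$ survives a test with probability at most $\varepsilon$. To *inspect* an edge is to query it up to $3\lambda+k$ times, and an edge that survives is *certified*.

No edge is inspected twice, so the answers for inspections can be drawn in advance. Let $\mathcal E$ be the event that no edge of $F$ would be certified. It fails with probability at most $\delta/(2m^2)$ and is independent of all other answers.

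### 2.1 Graphs notation

Edge sets are vectors over $\mathbb F_2$, so $+$ is symmetric difference. The *boundary* $\partial y$ of an edge set $y$ is its set of odd-degree vertices. A *cycle* is any edge set with empty boundary, and $\mathcal Z(X)$ is the space of cycles of a graph $X$. If $X$ has $c(X)$ components, then
$$\sum_{v}(\deg_X v-2)=2\big(\dim\mathcal Z(X)-c(X)\big).\tag{1}$$

Contractions keep loops and parallel edges. The cycles of $X/K$ are then exactly the sets $z\setminus K$ with $z\in\mathcal Z(X)$.

We need a standard girth bound (compare [BS02]), proved in Appendix A.

**Lemma 2.1.** Let $0<\eta\le1$. If $X$ has $a\ge1$ edges and no nonempty cycle with at most $2\eta^{-1}\log a+2$ edges, then $\dim\mathcal Z(X)\le\eta a$.

## 3 Verifying Connectivity

We warm up with a simple algorithm, which is already optimal on dense moldgraphs.

**Naive algorithm.** Go through the edges, and inspect each one whose endpoints are not yet joined by certified edges.

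**Lemma 3.1.** The naive algorithm is $\delta$-separating and makes $O(m+n\log(m/\delta))$ queries in expectation.

*Proof.* At most $n-1$ edges are certified, which gives the cost. On $\mathcal E$, the endpoints of every unrefuted edge are connected in $H$. ∎

**Lemma 3.2.** On every moldgraph, any algorithm that decides connectivity with error at most $\delta$ makes $\Omega(m+n\log(1/\delta))$ queries in expectation for some $H$.

Appendix B contains the proof.

## 4 One-sided error oracle: False Positives

We now turn to sparse moldgraphs and our main result.

**Theorem 4.1.** In the FP regime, there is a $\delta$-separating algorithm that makes $O(m+n\log\log n+n\log(1/\delta))$ queries in expectation for every $G$ and $H$. If $\delta\le1/\log n$ or $m\ge n\log\log n$, the query complexity of deciding connectivity on $G$ is $\Theta(m+n\log(1/\delta))$.

The theorem follows from the guarantee of Algorithm 2 below.

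**Lemma 4.2.** Algorithm 2 is $\delta$-separating and makes $O(m+n\log\lambda+(n+m/\lambda^2)k)$ queries in expectation.

*Proof of Theorem 4.1.* If $m\ge n\log n$, then $n\log m=O(m)$ and Lemma 3.1 applies. Otherwise $\lambda=\Theta(\log n)$ and we use Lemma 4.2. Lemma 3.2 gives the lower bound. ∎

The algorithm builds a list of cycles that eventually spans the cycle space. When an edge is refuted, the first listed cycle through it offers a detour, which is inspected. Once the list spans, one pass over a spanning forest is enough to separate a fixed disconnected pair.

The list is built over $O(\log m)$ length scales. The main task is to show that all scales together need only $O(n)$ tests, and that few listed cycles are ever inspected. We condition on $\mathcal E$ until the last paragraph of the proof of Lemma 4.2.

### 4.1 Resolving a refuted edge

The *working graph* $X$ is obtained from $G$ by deleting refuted edges and contracting certified ones. We keep an ordered list of cycles of $X$ and denote its span by $Z$. Contracted edges are erased from the listed cycles. Each listed cycle has a *level*, and cycles are appended in nondecreasing order of level.

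> **Algorithm 1: RESOLVE($e$)**
>
> **Input:** a refuted edge $e$ of $X$
>
> Set $Q\gets\{e\}$. While $Q\neq\emptyset$, pick $f\in Q$ and do the following.
>
> 1. If some listed cycle contains $f$, *open* the first such cycle $C$:
>    - remove $C$ from the list, and add it to every listed cycle that contains $f$;
>    - inspect the edges of $C\setminus Q$, contract the certified ones, and put the refuted ones in $Q$.
> 2. Delete $f$ from $X$ and from $Q$.

For each $j$, the list update replaces the span of the cycles of level at most $j$ by its subspace of vectors avoiding $f$.

**Definition 2 (Admissible pair).** A pair $(R,K)$ of disjoint edge sets is *admissible* for a space $Z\subseteq\mathcal Z(X)$ if for every $z\in Z$ there is $q\in Z$ with $q\subseteq R\cup K$ and $q\cap R=z\cap R$. We write
$$X[R,K]=(X-R)/K,\qquad Z[R,K]=\{z\setminus K: z\in Z,\ z\cap R=\emptyset\}.$$

**Lemma 4.3.** Consider two moments at which RESOLVE is not running. Let $(X,Z)$ be the state at the first, and let $R$ and $K$ be the edges deleted and contracted in between. Then $(R,K)$ is admissible for $Z$, and the later span contains $Z[R,K]$.

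*Proof.* Follow the cycles listed at the first moment, without erasing contracted edges. A cycle changes only by the addition of an earlier one. Hence those still listed, together with those already opened, always span $Z$. At the second moment the former avoid $R$ and the latter lie in $R\cup K$. Write $z$ as a sum of these cycles, and let $q$ be the sum of the opened ones. The second claim follows from the description of the list update. ∎

Call $R\subseteq F\cap E(X)$ *closed* if for every $z\in Z$ there is $q\in Z$ with $q\cap F=z\cap R$. Complements of closed sets in $F\cap E(X)$ are closed, as witnessed by $z+q$. Intersections are closed by applying the definition twice. The minimal nonempty closed sets therefore partition $F\cap E(X)$, and we call them *blocks*.

The set $R$ in Lemma 4.3 is closed, because $K\cap F=\emptyset$. Consequently, **if one edge of a block is deleted, the whole block is deleted by the end of that call.**

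To count inspections, let $\rho_j$ be the dimension of the space of sets $z\cap F$, where $z$ ranges over the span of the listed cycles of level at most $j$.

**Lemma 4.4.** Once level $j$ has been appended, the number of its cycles opened afterwards is at most the current value of $\rho_j-\rho_{j-1}$. Opening a cycle inspects at most as many edges as it had when it was listed.

*Proof.* Since $f\in F$, opening a cycle of level $i$ lowers each of $\rho_i,\rho_{i+1},\dots$ by exactly one and leaves the others unchanged. Contracting a realized edge changes none of them. So the nonnegative number $\rho_j-\rho_{j-1}$ falls by one when a cycle of level $j$ is opened, and is otherwise constant. Edges that a cycle gains through additions are at once contracted or in $Q$, so they are not inspected again. ∎

### 4.2 Skeletons

The part of the cycle space that the list does not yet span is represented by a subgraph.

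**Definition 3 (Skeleton).** A subgraph $\Sigma$ of $X$ is a *skeleton* of $(X,Z)$ if for every edge set $y$ of $X$ with $\partial y\subseteq V(\Sigma)$, there is $w\subseteq E(\Sigma)$ with $y+w\in Z$. We write $|\Sigma|$ for its number of edges.

Taking $y$ to be a path shows that distinct components of $\Sigma$ lie in distinct components of $X$. A skeleton remains one when $Z$ is enlarged.

**Lemma 4.5.** If $\Sigma$ is a skeleton of $(X,Z)$ and $(R,K)$ is admissible, then the image of $\Sigma-R$ is a skeleton of $(X[R,K],Z[R,K])$.

*Proof.* Take an edge set of $X[R,K]$ whose boundary lies in the image. By adding edges of $K$, lift it to a set $y$ in $X-R$ with $\partial y\subseteq V(\Sigma)$. Choose $w\subseteq E(\Sigma)$ with $z=y+w\in Z$, and choose $q$ for $z$ as in Definition 2. Then $z+q$ avoids $R$, and erasing $K$ from it gives $(y\setminus K)+(w\setminus(R\cup K))$. ∎

Let $\Sigma$ be an inclusion-minimal skeleton. It has no vertex of degree at most one and no nonempty cycle in $Z$, since that vertex, or an edge of that cycle, could be removed. With $W=\mathcal Z(\Sigma)$ we therefore have $\mathcal Z(X)=W\oplus Z$. Let $\pi$ be the projection onto $W$, and put
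$$\beta=\dim W,\qquad W_R=\pi\big(\mathcal Z(X-R)\big).$$

For closed sets $R$ and $R'$,
$$W_{R\cup R'}=W_R\cap W_{R'}.\tag{2}$$
For the nontrivial inclusion, suppose that a cycle $y$ avoids $R$ and that $y+z$ avoids $R'$, where $z\in Z$. Take $q\in Z$ with $q\cap F=z\cap(R'\setminus R)$. Then $y+q$ avoids both sets.

The *junctions* of $\Sigma$ are its vertices of degree at least three, together with one vertex from each 2-regular component. They divide $\Sigma$ into paths, possibly with equal endpoints, called *branches*. By (1) there are at most $3\beta$ branches.

For an integer $\ell\ge1$, a branch is *long* if it has more than $2\ell$ edges. Let $A_\ell(\Sigma)$ be the set of edges that are among the first $\ell$ or the last $\ell$ of their branch. Then
$$|A_\ell(\Sigma)|\le6\ell\beta.\tag{3}$$

The next lemma says that deletions far from the junctions shorten the skeleton. The deleted edges may be replaced by certified paths that join different branches, so we cannot simply discard each broken branch.

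**Lemma 4.6.** Let $(R,K)$ be admissible with $R\cap A_\ell(\Sigma)=\emptyset$, and let $d=\beta-\dim W_R$. Then $(X[R,K],Z[R,K])$ has a skeleton consisting of at most $|\Sigma|-2\ell d$ edges of $\Sigma$.

*Proof.* Let $V_R$ be the set of endpoints of the edges of $R\cap E(\Sigma)$. Form a graph $\Gamma$ from $\Sigma-R$ by adding a new edge, called a *link*, between every two vertices of $V_R$ that are joined by a path in $K$. For $u\subseteq E(\Gamma)$, obtain $\theta(u)$ by replacing each link with a fixed such path and summing modulo 2. The map $\theta$ is linear and preserves boundaries, and its values avoid $R$.

We claim that $\Gamma$ has the following property.

> (∗) For every $y$ in $X-R$ with $\partial y\subseteq V(\Gamma)$, there is $u\subseteq E(\Gamma)$ with $y+\theta(u)\in Z+\mathcal Z(K)$.

Choose $w$, $z$ and $q$ as in the proof of Lemma 4.5, so that $q\cap R=w\cap R$. The set $q\setminus R\subseteq K$ has boundary $\partial(w\cap R)\subseteq V_R$. Some set $u'$ of links therefore has the same boundary. For $u=(w\setminus R)+u'$ we get
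$$y+\theta(u)=(z+q)+\big((q\setminus R)+\theta(u')\big)\in Z+\mathcal Z(K).$$

Call a branch *intact* if it avoids $R$. Apply the following reductions to $\Gamma$ for as long as possible.

1. Remove a non-junction vertex of degree at most one.
2. If a nonempty cycle $u_0$ of $\Gamma$ has $\theta(u_0)\in Z$, remove an edge of $u_0$ that is not on an intact branch. Such an edge exists because $W\cap Z=0$.

Both reductions keep all junctions and intact branches. Both preserve (∗), where for the second we replace $u$ by $u+u_0$ if needed. The $Z$-summand in (∗) avoids $R$, since all the other terms do. Lifting as in Lemma 4.5 then shows that the final $\Gamma$, without its links, maps to a skeleton of $(X[R,K],Z[R,K])$.

It remains to count the removed edges. At the end, $\pi\theta$ is injective from $\mathcal Z(\Gamma)$ into $W_R$, so $\dim\mathcal Z(\Gamma)\le\beta-d$. Also $c(\Gamma)\ge c(\Sigma)$, because each component of $\Sigma$ contains a junction and lies in its own component of $X$. Every non-junction vertex of $\Gamma$ has degree at least two. Applying (1) to both graphs gives
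$$\sum_{v\text{ junction}}(\deg_\Gamma v-2)\le2\big(\beta-d-c(\Sigma)\big)=\sum_{v\text{ junction}}(\deg_\Sigma v-2)-2d .$$

So at least $2d$ branch ends have lost their edge at the junction. Each belongs to a branch that meets $R$, and such a branch is long. The $\ell$-edge path at this end has no interior vertex in $V_R$, so no link is attached to its interior. The first reduction has therefore removed all $\ell$ of its edges. These paths are edge-disjoint. ∎

### 4.3 An Algorithm for sparse graphs

> **Algorithm 2: SeparateFP($G$)**
>
> **Output:** the set of refuted edges
>
> **Phase 1.** Start with the empty graph $G_0$ on $V$. For each edge $e$:
> - If $G_0$ has a path $P$ of at most $4\lambda+1$ edges between the ends of $e$, call $e$ a *chord* and list $P+e$ at level $-1$.
> - Otherwise test $e$. Delete it if it is refuted, and add it to $G_0$ if not.
>
> **Phase 2.** For rounds $j=0,1,\dots,\lambda$, with $\ell=2^j$:
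> - Choose an inclusion-minimal chord-free skeleton $\Sigma_j$ with the fewest edges. Let $A=A_\ell(\Sigma_j)$.
> - Test in turn each edge of $A$ that is still in $X$, calling RESOLVE if it is refuted.
> - Let $A'$ be the edges of $A$ still in $X$. While $A'$ contains a nonempty cycle of at most $200\ell\lambda$ edges, list that cycle at level $j$ and remove one of its edges from $A'$.
>
> **Phase 3.** Choose a chord-free spanning forest of $X$. Query in turn, up to $k$ times, each of its edges that is still in $X$, calling RESOLVE if it is refuted.

Chords have one extra rule. Before RESOLVE opens a cycle of level $-1$, it inspects the chord of that cycle. If the chord is refuted, RESOLVE deletes it, discards the cycle, and looks again for the first cycle containing $f$.

An uninspected chord lies in exactly one listed cycle, and that cycle has no other uninspected chord. Thus $X$ minus its chords is a skeleton, and the choices in Phases 2 and 3 exist.

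Removing an uninspected chord together with its cycle changes neither the components of $X$ nor the family of chord-free skeletons. If ties are broken by fixed rules that ignore such chords, the run is the same as if all non-realized chords had been removed after Phase 1, apart from the queries to those chords. **We may therefore assume that all chords are realized.**

Every nonempty cycle of $G_0$ has more than $4\lambda+2$ edges. Lemma 2.1 with $\eta=1/2$ gives $|E(G_0)|-n\le|E(G_0)|/2$, so $|E(G_0)|\le2n$. Writing $\mu_j=|\Sigma_j|$ and $\beta_j=\dim\mathcal Z(\Sigma_j)$, we have $\beta_j\le\mu_j\le2n$.

In round $\lambda$ we have $\ell\ge m$, so $A$ is the whole skeleton and the final loop leaves no cycle in $A'$. By Lemma 4.5, Phase 2 ends with $Z=\mathcal Z(X)$. We regard rounds $j>\lambda$ as empty, with $\beta_j=\mu_j=0$.

For the next two lemmas, fix a round $j$. The symbols $X,Z,\Sigma,W,\pi,\beta,\ell,A$ and the blocks refer to its start. Let $R_1$ and $K_1$ be the edges deleted and contracted in this round, and let $U$ be the union of the blocks that meet $A$. Define
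$$Y=\mathcal Z\big((A\setminus R_1)\cup K_1\big),\qquad \sigma_j=\dim W_{R_1}-\dim W_{R_1\cup U}.$$
Erasing $K_1$ maps $Y$ onto the cycle space of the initial $A'$. The number $\sigma_j$ measures what the tests of this round missed.

**Lemma 4.7.** We have $\mathbb E\sigma_j\le\varepsilon\,\mathbb E\beta_j$, and at most $\sigma_j$ cycles of level $j$ are ever opened.

*Proof.* Condition on the history before round $j$. By (2), $W_U$ is the intersection of the spaces $W_B$ over the blocks $B\subseteq U$. It is thus the common kernel of at most $\beta$ linear functionals on $W$, each of which vanishes on $W_B$ for one such block. If $B\subseteq R_1$, its functionals vanish on $W_{R_1}$. Hence $\sigma_j$ is at most the number of functionals whose block is not contained in $R_1$.

Fix a block $B\subseteq U$ and an edge $e\in B\cap A$. This edge is never certified, so it is either deleted before its turn or tested. With probability at least $1-\varepsilon$ it is deleted, and then so is all of $B$. This proves the first claim.

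The cycles $y\in Y$ with $\pi(y)\in W_U$ form a subspace of codimension at most $\sigma_j$. For such a $y$ there is $z\in Z$ with $z\cap U=y\cap U$. We have $y\cap F\subseteq A\cap F\subseteq U$, and $U$ is closed, so some $q\in Z$ satisfies $q\cap F=y\cap F$. This $q$ avoids $R_1$. By Lemma 4.3, $q\setminus K_1$ is still spanned by the levels below $j$ after the tests. Therefore $\rho_j-\rho_{j-1}\le\sigma_j$ when level $j$ is appended, and Lemma 4.4 applies. ∎

Consecutive skeletons may look very different. We avoid comparing them by charging the progress of round $j+1$ to the skeleton of round $j$.

**Lemma 4.8.** For every $j\ge0$,
$$\beta_{j+1}-\beta_{j+2}\le\frac{\mu_j-\mu_{j+2}}{2^j}+\sigma_j+\frac{\beta_j}{16}.$$

*Proof.* Let $R_2$ and $K_2$ be the edges deleted and contracted in rounds $j$ and $j+1$ together. For $i=1,2$, let $Y_i$ be the space of cycles $y$ of $X-R_i$ such that $y\setminus K_i$ is spanned by the list at the start of round $j+i$. Put $N_i=\pi(Y_i)$. By Lemma 4.3, $Y_i$ contains every element of $Z$ that avoids $R_i$. Hence
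$$\beta_{j+i}=\dim\mathcal Z(X-R_i)-\dim Y_i=\dim W_{R_i}-\dim N_i.\tag{4}$$
We bound the change in each of the last two terms. All skeletons constructed below use only edges of $\Sigma$, so they are chord-free.

*Dimensions lost by deletion.* Let $R^*=R_2\setminus U$. This set is closed and disjoint from $A$. Put $d=\beta-\dim W_{R^*}$. By (2), $W_{R_2}$ contains $W_{R_1\cup U}\cap W_{R^*}$, so
$$\dim W_{R_1}-\dim W_{R_2}\le\sigma_j+d.\tag{5}$$

The pair $(R^*,K_2)$ is admissible for $Z$. Indeed, given $z\in Z$, take $q_0\in Z$ with $q_0\cap F=z\cap R^*$, and apply the admissibility of $(R_2,K_2)$ to $q_0$. Applying that same admissibility to cycles avoiding $R^*$ shows that $(R_2\setminus R^*,\emptyset)$ is admissible for $Z[R^*,K_2]$.

Use Lemma 4.6 for the first pair and Lemma 4.5 for the second. The result is a skeleton of $(X[R_2,K_2],Z[R_2,K_2])$, and hence of the state at the start of round $j+2$. Thus
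$$2\ell d\le\mu_j-\mu_{j+2}.\tag{6}$$

*Dimensions absorbed by the list.* Let $N'$ be the subspace of cycles in $N_2$ that use no long branch, and put $r=\dim N_2-\dim N'$. Each $w\in N'$ is a subset of $A$ and belongs to $W_{R_1}$. By admissibility of $(R_1,K_1)$, there is $q\in Z$ with $q\subseteq R_1\cup K_1$ and $q\cap R_1=w\cap R_1$. Then $w+q\in Y$, so $N'\subseteq\pi(Y)$.

By (3) and Lemma 2.1 with $\eta=1/(96\ell)$, the final $A'$ of round $j$ has a cycle space of dimension at most $\beta/16$. Every cycle of the initial $A'$ is a sum of newly listed cycles and a cycle of the final $A'$. So $Y\cap Y_1$ has codimension at most $\beta/16$ in $Y$. It follows that $\dim N'\le\dim N_1+\beta/16$, that is,
$$\dim N_2-\dim N_1\le r+\beta/16.\tag{7}$$

By Gaussian elimination there are $r$ long branches such that each lies in a cycle of $N_2$ avoiding the other $r-1$. Remove their edges and interior vertices from $\Sigma$. An edge set of $\Sigma$ whose boundary lies in the remaining vertices contains each removed branch entirely or not at all, so adding a cycle of $N_2$ clears it of them. What remains is therefore a skeleton for the space $Z+N_2=Z+Y_2$.

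Since the elements of $Y_2$ avoid $R_2$, the pair $(R_2,K_2)$ is admissible for $Z+Y_2$. The elements of $Z+Y_2$ that avoid $R_2$ are exactly those of $Y_2$. Lemma 4.5 now gives
$$2\ell r\le\mu_j-\mu_{j+2}.\tag{8}$$
Combining (4)–(8) proves the lemma. ∎

We can now prove the guarantee of the algorithm.

*Proof of Lemma 4.2.* Put $x_j=2^j\,\mathbb E\beta_j$ and $\Phi=\sum_{j\ge0}x_j$, which is a finite sum. Multiply Lemma 4.8 by $2^j$, take expectations, and use Lemma 4.7 with $\varepsilon\le1/16$:
$$\frac{x_{j+1}}2-\frac{x_{j+2}}4\le\mathbb E[\mu_j-\mu_{j+2}]+\frac{x_j}8 .$$
Summing over $j$ gives $(\Phi-x_0)/4\le4n+\Phi/8$. Since $x_0\le2n$, we obtain
$$\Phi\le36n.$$

Phase 1 tests at most $2n$ realized edges. By (3), Phase 2 performs at most $6\Phi$ tests in expectation. These tests cost $O(n\log\lambda)$ queries, and the pass in Phase 3 costs at most $nk$.

After Phase 1 we have $\rho_{-1}\le|E(G_0)\cap F|$, whose expectation is at most $\varepsilon m$. By Lemmas 4.4 and 4.7, the expected number of inspections is at most
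$$(4\lambda+2)\varepsilon m+200\lambda\varepsilon\Phi=O(m/\lambda^2).$$
Each takes at most $3\lambda+k$ queries. This gives the stated cost on $\mathcal E$.

For correctness, let $s$ and $t$ be disconnected in $H$ but connected in $X$ at the start of Phase 3. The edges of $X$ leaving the $H$-component of $s$ form a cut $S\subseteq F$ of $X$. The forest path $P$ from $s$ to $t$ meets $S$ an odd number of times, so $|P\cap S\cap B|$ is odd for some block $B$.

Every cycle $z$ now lies in $Z$, so there is a cycle $q$ with $q\cap F=z\cap B$. Then $|z\cap S\cap B|=|q\cap S|$ is even. Hence every $s$–$t$ path meets $S\cap B$ an odd number of times, and deleting $B$ separates $s$ from $t$. With probability at least $1-2^{-k}\ge1-\delta/2$, a fixed edge of $P\cap B$ is refuted in Phase 3, and then all of $B$ is deleted.

Finally, $\mathcal E$ fails with probability at most $\delta/(2m^2)$, and the algorithm never makes more than $O(m^2k)$ queries. Removing the conditioning adds at most $\delta/2$ to the error and $O(k)$ to the expected cost. ∎

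**Running time.** The same guarantees can be obtained in polynomial time. Choose any inclusion-minimal chord-free skeletons $\Sigma_0$ and $\Sigma_1$. Choose $\Sigma_{j+2}$ inclusion-minimal inside the smaller of the two skeletons built in Lemma 4.8, so that (6) and (8) still hold.

Both constructions use only linear algebra and the set $R^*$. The algorithm can compute $R^*$: the blocks inside $R_2$ are the connected components of the binary matroid obtained by restricting $Z$ to $R_2$.

## 5 One-sided error oracle: False Negatives

On planar moldgraphs, duality turns the search for a failed cut into the search for a realized path. The terminals need not lie on a common face.

**Theorem 5.1.** In the FN regime, let $G$ be planar and let $s,t$ be connected in $H$. There is an algorithm that finds a realized $s$–$t$ path with probability 1, using $O(m\log\log m)$ queries in expectation.

*Proof.* Let $G^*$ be a planar dual of $G$. Declare a dual edge realized exactly when its primal edge is not, and reverse the oracle's answers. This is an FP oracle for $G^*$, and refuted dual edges are realized primal edges. From now on, $F$ and $\mathcal E$ refer to $G^*$.

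The cycles of $G^*$ are the cuts of $G$. Call such a cycle *odd* if the cut separates $s$ from $t$, and *even* otherwise. We are done once every odd cycle contains a refuted edge.

Fix a realized $s$–$t$ path of $G$, and let $P\subseteq F$ be its set of dual edges. A cycle $z$ is odd exactly when $|z\cap P|$ is odd. Condition on $\mathcal E$, with $\delta=1/3$. No edge of $P$ is then contracted, so parity is well defined for cycles of the working graph. The algorithm can compute it by lifting a cycle to $G^*$.

Run Phase 2 on $G^*$, starting with an empty list and no chords. Its analysis allows loops and holds with $m$ in place of $2n$. The expected cost is $O(m\log\lambda)$, including all future inspections of the listed cycles.

The list now spans all cycles, so we are done if none of its cycles is odd. Otherwise, remove the first odd cycle $C$ and add it to every later odd cycle. The new list spans exactly the even cycles.

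This update at most doubles the length bound at each level. Since parity is determined by $z\cap F$, it lowers $\rho_j$ by one from the level of $C$ onwards and leaves the earlier values unchanged. No difference $\rho_j-\rho_{j-1}$ increases, so the bound on future inspections at most doubles.

Take the blocks with respect to the new span, and fix an odd cycle $y$. Some block $B$ has $|y\cap P\cap B|$ odd. For an even cycle $z$, there is an even cycle $q$ with $q\cap F=z\cap B$, so $|z\cap P\cap B|=|q\cap P|$ is even. Every odd cycle differs from $y$ by an even one, and therefore meets $B$.

Now make repeated passes over the working graph, querying each edge once and calling RESOLVE on refuted edges. Each pass deletes $B$ with probability at least $1/2$, after which no odd cycle remains. These passes add $O(m)$ expected queries.

To cover the failure of $\mathcal E$, alternate queries with an independent round-robin search over all edges, and stop when either search finds a path. Round-robin takes $O(m\log m)$ queries in expectation. Since $\mathcal E$ fails with probability at most $1/m^2$, that case adds $O(1)$ to the expected cost. ∎

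## A Proofs from Section 2

*Proof of Lemma 2.1.* Choose a non-isolated vertex $v$, and let $E_r$ be the set of edges with an endpoint within distance $r$ of $v$. Since $1\le|E_r|\le a$ and $1+\eta\ge2^\eta$, some $r\le\eta^{-1}\log a$ satisfies $|E_{r+1}|\le(1+\eta)|E_r|$.

The set $E_r$ is a tree, because an edge of it outside a breadth-first search tree would close a cycle of at most $2r+2$ edges. Set $E_r$ aside and discard $E_{r+1}\setminus E_r$. No remaining edge shares a vertex with $E_r$, so we can repeat on the remaining edges. In the end we have a forest and have discarded at most $\eta a$ edges. ∎

## B Proofs from Section 3

*Proof of Lemma 3.2.* We first prove an $\Omega(m)$ bound, which holds even with exact answers. Order the vertices so that each vertex $v$ except the first has an earlier neighbor, and let $E_v$ be its set of edges to earlier vertices. These sets partition $E$. Realize one edge $e_v$ from each set, uniformly and independently. The result $H$ is a spanning tree.

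Since $H-e_v$ is disconnected, the algorithm must query $e_v$ with probability at least $1-2\delta\ge1/3$. The probability that $e_v$ is among the first $\lfloor|E_v|/6\rfloor$ distinct edges queried in $E_v$ is at most $1/6$. So $E_v$ receives at least $|E_v|/36$ queries in expectation, and the total is at least $m/36$.

Next, realize a fixed spanning tree $T$, and let $q_e$ be the number of queries to $e\in T$. By Markov's inequality, with probability at least $1/3$ the algorithm accepts and $q_e\le3\,\mathbb E q_e$. The probability of any such run under $T-e$ is $p^{q_e}$ times its probability under $T$. Therefore $\delta\ge\frac13p^{3\mathbb E q_e}$, which gives
$$\mathbb E q_e\ge\frac{\log(1/(3\delta))}{3\log(1/p)}.$$
Summing over the $n-1$ edges of $T$ and combining with the first bound proves the lemma. ∎
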